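# Asymptotic independence of extreme eigenvalues and linear spectral statistics of large sample covariance matrices without a spiked structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** The largest eigenvalues of a sample covariance matrix are known to be asymptotically independent of its trace, and of other linear spectral statistics, when they come from distant population spikes. We show that no spike condition is needed. When dimension and sample size are comparable, independence holds for every bounded population covariance with trace of order $n$, under a finite fourth moment. It holds for all $C^4$ test functions, for polynomially many eigenvalues jointly, and uniformly over thresholds, even if the eigenvalues have no limit law. The proof combines an integration by parts formula for convex functions with a new anti-concentration theorem for the largest eigenvalues.

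## 1 Introduction

Let $X_1,\dots,X_n$ be i.i.d. centered observations in $\mathbb R^p$ with covariance $\Sigma$, and let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of
$$S_n=\frac1n\sum_{j=1}^nX_jX_j^{\mathsf T}.$$
Inference on $\Sigma$ often uses either the largest eigenvalues or a linear spectral statistic (LSS) $\operatorname{Tr}\varphi(S_n)$, such as the trace. This paper concerns their joint law when $p$ and $n$ are comparable.

The law of the largest eigenvalues depends delicately on $\Sigma$. Distant spikes give fluctuations of order $n^{-1/2}$ [Bai and Yao, 2012]. A regular edge gives the Tracy–Widom law on the scale $n^{-2/3}$ [Johnstone, 2001; Knowles and Yin, 2017; Ding and Yang, 2018]. Other laws appear at the transition [Baik et al., 2005; Bloemendal and Virág, 2013]. LSS, on the other hand, are approximately Gaussian for general bounded $\Sigma$ [Bai and Silverstein, 2004; Najim and Yao, 2016].

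Li, Han and Yao [2020] proved that the spiked sample eigenvalues are asymptotically independent of the trace, for block diagonal $\Sigma$ with finitely many distinct distant spikes. Zhang et al. [2022] removed the block structure and treated analytic LSS, and Liu et al. [2023] studied LSS under diverging spikes. These works rely on the separation of the outliers from the bulk. Without separation, the closest result we know is that of Banerjee [2022]. He proved that the edge point process of a sub-Gaussian Wigner matrix is asymptotically independent of its analytic LSS.

We prove independence with no assumption on the shape of the population spectrum. Spikes may be distant, critical, subcritical, repeated, unbounded in number, or absent. The edge need not be regular, and the spectral distribution of $\Sigma$ need not converge. The moment condition is that of Li, Han and Yao. As an application, we obtain the same conclusion for Johnson–Graybill ratios.

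The idea is that a typical fluctuation of an LSS moves an extreme eigenvalue by about $1/n$, while the eigenvalue's own fluctuation is always polynomially larger. We prove both facts without a local law, using instead the convexity and homogeneity of sums of the largest singular values. Several ingredients are borrowed:

- covariance representations by resampling [Chatterjee, 2008; Decreusefond and Halconruy, 2019];
- lower bounds on fluctuations through small changes of the input law [Chatterjee, 2019];
- the net argument for incompressibility [Rudelson and Vershynin, 2008];
- the cube-root regularity of semicircular convolutions [Biane, 1997].

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_b$ for the $L^b$ norm of a random variable. Also $\langle A,B\rangle=\operatorname{Tr}A^{\mathsf T}B$, $P_I$ is the projection onto the coordinates in $I$, and $\mathbf 1$ is the vector of ones. Positive constants $c,C$ may change from line to line.

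Section 2 gives the model and standard tools, Section 3 the results, Section 4 the application, and Section 5 the proofs.

## 2 Model and preliminaries

We assume that, for a constant $C_0$:

- **(i)** $p=p_n\le C_0n$;
- **(ii)** $\Sigma=\Sigma_n$ is deterministic and positive semidefinite, with $\|\Sigma\|\le C_0$ and $\operatorname{Tr}\Sigma\ge n/C_0$;
- **(iii)** $X_j=\Gamma Y_j$ with $\Gamma=\Sigma^{1/2}$, where the entries of $Y=(Y_1,\dots,Y_n)$ are independent copies of a fixed real variable $y$ with $\mathbb Ey=0$, $\mathbb Ey^2=1$ and $\nu_4=\mathbb Ey^4<\infty$.

The assumptions of Li, Han and Yao imply these, except when the limiting population spectrum is $\delta_0$. In that case their limit for the trace is degenerate.

In this section and in the proofs we rescale so that $\|\Sigma\|\le1$. Note that $\operatorname{Tr}\Sigma^2\ge cn$.

**Moments.** Let $(\zeta_i,\zeta_i')$ be i.i.d. pairs of centered variables, and let $A$ and $b$ be deterministic. Then
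$$\operatorname{Var}(\zeta^{\mathsf T}A\zeta')\le C\|\zeta_1\|_4^2\|\zeta_1'\|_4^2\|A\|_F^2,\quad \|b^{\mathsf T}\zeta\|_4\le C\|\zeta_1\|_4\|b\|,\quad \Big\|\sum_{i\ne i'}A_{ii'}\zeta_i\zeta_{i'}\Big\|_4\le C\|\zeta_1\|_4^2\|A\|_F.\tag{2.1}$$
We use the Hanson–Wright inequality [Rudelson and Vershynin, 2013] in the following form. If $\zeta$ has $O(n)$ independent centered coordinates of sub-Gaussian norm at most $T$, and $\|A\|\le1$, then $\zeta^{\mathsf T}A\zeta$ deviates from its mean by $\epsilon n$ with probability at most $2e^{-c_{T,\epsilon}n}$.

**Norms.** Let $W$ be $p\times N$, $N\le n$, with i.i.d. centered entries of variance $\sigma^2$ and bounded fourth moment. If the law of the entries is fixed, then by Yin et al. [1988],
$$\mathbb P(\|W\|\le C\sigma\sqrt n)\to1,\qquad C=C(C_0).\tag{2.2}$$
For independent positive semidefinite $p\times p$ matrices $T_j$, Tropp [2016, Theorem 5.1] gives
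$$\mathbb E\Big\|\sum T_j\Big\|\le2\Big\|\sum\mathbb ET_j\Big\|+C\log(2p)\,\mathbb E\max_j\|T_j\|.$$
Take $T_j=MW_jW_j^{\mathsf T}M^{\mathsf T}$ with $M$ deterministic, and bound the expected maximum by the mean plus $\sqrt N$ standard deviations. By (2.1),
$$\mathbb E\|MW\|^2\le2N\sigma^2\|M\|^2+C\log n\,\big(\|M\|_F^2+\sqrt N\|M\|\|M\|_F\big).\tag{2.3}$$

**Truncation.** For large $T$, put
$$\chi_T(t)=\frac{t1_{|t|\le T}-\mathbb E[y1_{|y|\le T}]}{\mathbb E[y^21_{|y|\le T}]},\qquad \tilde y=\frac{\chi_T(y)}{\|\chi_T(y)\|_2}.$$
Then $\mathbb E\chi_T(y)=0$, $\mathbb Ey\chi_T(y)=1$, $|\chi_T|\le CT$ and $\|y-\chi_T(y)\|_2\le C/T$. Both $\chi_T(y)$ and $\tilde y$ tend to $y$ in $L^4$ as $T\to\infty$. The matrices $\chi_T(Y)$ and $\tilde Y$ are defined entrywise.

**Resolvents.** Let $S=n^{-1}\sum_{j\le N}X_jX_j^{\mathsf T}$ and $z=x+i\eta$ with $\eta>0$. Let $G=(S-z)^{-1}$, and let $G_j$ be the same matrix with $X_j$ omitted. Put
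$$A_j=n^{-1}\Gamma G_j\Gamma,\qquad q_j=Y_j^{\mathsf T}A_jY_j,\qquad\tau=n^{-1}\operatorname{Tr}\Sigma G,\qquad\bar\tau=\mathbb E\tau.$$
The following facts are standard [Bai and Silverstein, 2010]:
$$GX_j=\frac{G_jX_j}{1+q_j},\quad|\operatorname{Tr}B(G-G_j)|\le\frac{\|B\|}\eta,\quad\|A_j\|\le\frac1{n\eta},\quad\|A_j\|_F^2\le\frac{\Im\operatorname{Tr}A_j}{n\eta}.\tag{2.4}$$
Each $q\in\{q_j,\operatorname{Tr}A_j,\bar\tau\}$ has $\Im q\ge0$ and $\Im(zq)\ge0$. This and Azuma's inequality give
$$|1+q|\ge\eta/|z|,\qquad\mathbb P(|\tau-\bar\tau|>t)\le4e^{-cn\eta^2t^2}.\tag{2.5}$$

## 3 Main results

A *rectangle* is a product of intervals, bounded or not.

**Theorem 3.1.** *There is an absolute constant $\gamma_0>0$ with the following property. Assume (i)–(iii) and $k=k_n\le n^{\gamma_0}$. Fix $\varphi_1,\dots,\varphi_K\in C^4(\mathbb R)$, and put $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_k)$ and $L_n=(\operatorname{Tr}\varphi_m(S_n))_{m\le K}$. Then*
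$$\sup_{\mathcal R,\,g}\big|\operatorname{Cov}\big(1\{\boldsymbol\lambda\in\mathcal R\},\,g(L_n)\big)\big|\to0,\tag{3.1}$$
*where $\mathcal R$ ranges over rectangles in $\mathbb R^k$ and $g$ over 1-Lipschitz functions $\mathbb R^K\to[-1,1]$.*

*Suppose also that $\sigma_n^2=n^{-1}\{2\operatorname{Tr}\Sigma^2+(\nu_4-3)\sum_i\Sigma_{ii}^2\}$ is bounded away from zero, which is automatic if $\nu_4>1$. Then, for $Z\sim\mathcal N(0,1)$,*
$$\sup_{\mathcal R,\,t}\big|\mathbb P(\boldsymbol\lambda\in\mathcal R,\ \operatorname{Tr}S_n-\operatorname{Tr}\Sigma\le\sigma_nt)-\mathbb P(\boldsymbol\lambda\in\mathcal R)\,\mathbb P(Z\le t)\big|\to0.\tag{3.2}$$

The theorem involves no centering or scaling of the eigenvalues. This is possible because of the next result, which holds even for discrete entries.

**Theorem 3.2.** *Under (i)–(iii), for $k\le n^{\gamma_0}$,*
$$\sup_{x\in\mathbb R^k}\mathbb P\Big(\min_{l\le k}|\lambda_l-x_l|\le n^{-1+1/400}\Big)\to0.$$

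Rectangles are preserved by coordinatewise affine maps, and the class of functions $g$ is preserved by translations. Applying (3.1) to continuity rectangles therefore turns any marginal limit theorems into a joint one.

**Corollary 3.3.** *Assume (i)–(iii) and fix $k$. Suppose that $((\lambda_l-a_{n,l})/b_{n,l})_{l\le k}$ and $L_n-c_n$ each converge in law, for deterministic $a_{n,l}$, $b_{n,l}>0$ and $c_n$. Then they converge jointly, and the two limits are independent.*

For distant spikes, this recovers the independence theorems of Li, Han and Yao and of Zhang et al. It also gives the product of a Tracy–Widom law and a Gaussian law at the regular edges treated by Ding and Yang [2018], under four moments. The same holds for the critical laws of Bloemendal and Virág [2013].

**Remark 3.1.** The exponent four in (iii) cannot be lowered. Take $\Sigma=I$ and $y$ symmetric, with regularly varying tail of index in $(2,4)$. Then $\lambda_1$ is asymptotic to $\max Y_{ij}^2/n$ [Auffinger et al., 2009]. This maximum and the sum $\sum Y_{ij}^2/n$ have dependent limits [Chow and Teugels, 1978].

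Some bound on $\|\Sigma\|$ is also needed. For Gaussian data with $\Sigma=\operatorname{diag}(n,1,\dots,1)$, both $\lambda_1$ and $\operatorname{Tr}S_n-p$ equal $\sum_jY_{1j}^2+O_{\mathbb P}(1)$. We do not treat diverging spikes, and we have not optimized $\gamma_0$ or the exponent $1/400$.

## 4 Application

Tests of Johnson–Graybill type use the ratios $T_l=p\lambda_l/\operatorname{Tr}S_n$ in place of the unobservable $T_l^\circ=p\lambda_l/\operatorname{Tr}\Sigma$.

**Corollary 4.1.** *Assume (i)–(iii) and $k\le n^{\gamma_0}$. Uniformly over rectangles $\mathcal R$, the events $\{(T_l)_{l\le k}\in\mathcal R\}$ and $\{(T_l^\circ)_{l\le k}\in\mathcal R\}$ differ with probability $o(1)$. Hence (3.1) holds with $(T_l)_{l\le k}$ in place of $\boldsymbol\lambda$.*

*Proof.* By (2.1) and (2.2), $\max_l|\lambda_l\operatorname{Tr}\Sigma/\operatorname{Tr}S_n-\lambda_l|=O_{\mathbb P}(1/n)$. Apply Theorem 3.2 to the rescaled lower endpoints of $\mathcal R$, and then to the upper ones. ∎

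For example, suppose that a test based on $T_l$ has asymptotic size $\alpha_1$. Suppose that a second test, based on an LSS with a nondegenerate normal limit, has asymptotic size $\alpha_2$. Rejecting when either test rejects then has asymptotic size $1-(1-\alpha_1)(1-\alpha_2)$. This includes the null hypothesis of no signal, which the results for distant spikes exclude.

## 5 Proofs

Throughout, $n$ is large and
$$\delta=n^{-1+1/400}.$$
We write $A\prec B$ if $A\le C_\epsilon k^{C_*}n^\epsilon B$ for every $\epsilon>0$, with an absolute exponent $C_*\ge1$. We take $\gamma_0=1/(1000C_*)$ for the largest exponent that occurs. In particular, $A\prec n^{-1/800}$ implies $A\to0$ for nonnegative $A$. A variable is $O_2(\beta)$ if its $L^2$ norm is at most $C\beta$. It is $O_*(\beta)$ if its $L^b$ norm is at most $C_b\beta$ for every $b<\infty$.

Let $s_l=\sqrt{\lambda_l}$. Let $u_l,v_l$ be left and right singular vectors of $\Gamma Y/\sqrt n$, and put $w_l=\Gamma u_l$. Thus
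$$\Gamma Yv_l=\sqrt n\,s_lu_l,\qquad Y^{\mathsf T}w_l=\sqrt n\,s_lv_l,\qquad 1\ge\|w_l\|\ge\sqrt n\,s_l/\|Y\|.\tag{5.1}$$
To resolve ties, we permute the columns by an independent uniform permutation, apply a fixed measurable choice of singular vectors, and undo the permutation. Then $\mathbb Ev_{lj}^2=1/n$, and $\mathbb Es_lv_{lj}^2=\mathbb Es_l/n\prec1/n$ by (2.3).

For $e=(i,j)$, $\mathbb E_e$ denotes integration over $Y_e$ alone. A subscript $J$ restricts to the column indices in $J$.

The proof has five steps:

1. an approximate integration by parts formula;
2. anti-concentration, which proves Theorem 3.2;
3. bounds on projections of singular vectors;
4. the structure of the discrete gradient of an LSS;
5. the covariance bound, which proves Theorem 3.1.

### Step 1: Integration by parts

Let $F\in C^2(\mathbb R^k)$ be bounded, with first partial derivatives bounded by $C/\delta$ and second ones by $C/\delta^2$. Put
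$$\Phi=F(s_1,\dots,s_k),\qquad\nabla\Phi:=n^{-1/2}\sum_l\partial_lF\,w_lv_l^{\mathsf T}.$$

**Lemma 5.1.** *Let $J$ be a deterministic set of columns. For entries $e$ in these columns, let $b_e(Y)$ satisfy $\mathbb E_eb_e=0$ and $|b_e|\le\beta_e$, where $\beta_e$ does not depend on $Y_e$ and is $O_*(\beta)$ uniformly in $e$. Set $b_e=0$ for the other entries, and $B_e=\mathbb E_e[Y_eb_e]$. Then*
$$\Big|\mathbb E\Big[\Phi\sum_eb_e\Big]-\mathbb E\langle\nabla\Phi,B\rangle\Big|\prec\frac{\beta|J|}{n\delta}.$$

*Proof.* By Ky Fan's variational formula, $f_l=s_1+\dots+s_l$ is convex in $Y$, with subgradient $g_l=n^{-1/2}\sum_{m\le l}w_mv_m^{\mathsf T}$. Write $\Phi=\hat F(f_1,\dots,f_k)$. Then $\hat F$ obeys the same derivative bounds as $F$, and $\nabla\Phi=\sum_l\partial_l\hat F\,g_l$.

Fix $e$ and regard everything as a function of $t=Y_e$. The function $h_l(t)=(g_l)_e$ is nondecreasing, and $f_l(t)-f_l(0)=\int_0^th_l$. Hence $\Phi(t)-\Phi(0)=\int_0^t\Phi'$, where $\Phi'=(\nabla\Phi)_e$. Put
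$$A=\sum_l|h_l(0)|,\qquad\Delta(t)=\sum_l|h_l(t)-h_l(0)|.$$
For $t'$ between $0$ and $t$,
$$|\Phi'(t')-\Phi'(0)|\le\frac{C\Delta(t)}\delta+CA\min\Big\{\frac1\delta,\frac{|t|(A+\Delta(t))}{\delta^2}\Big\}.$$
Use the second term of the minimum if $(1+|t|)A\le\delta$, and the first otherwise. This gives
$$(1+|t|)\,|\Phi'(t')-\Phi'(0)|\le\omega_e(t):=\frac{C(1+|t|)\Delta(t)}\delta+\frac{C(1+|t|)^2A^2}{\delta^2}.$$
So both $|\Phi(t)-\Phi(0)-t\Phi'(0)|$ and $|\Phi'(t)-\Phi'(0)|$ are at most $\omega_e(t)$. Therefore
$$|\mathbb E_e[b_e\Phi]-B_e\mathbb E_e\Phi'|\le2\beta_e\mathbb E_e\omega_e.\tag{5.2}$$

There is $c>0$ with $\mathbb P(y\ge c)\ge c$ and $\mathbb P(y\le-c)\ge c$. By monotonicity, $h_l(0)^2\le C\mathbb E_eh_l(Y_e)^2$ and $\Delta(\pm c)\le C\mathbb E_e|Y_e|\Delta(Y_e)$. Since $\mathbb Ey=0$, we also have $\mathbb E_e|Y_e|\Delta(Y_e)=\sum_l\mathbb E_eY_eh_l(Y_e)$. Thus
$$\mathbb E_e\omega_e\le\frac C\delta\sum_l\mathbb E_e[Y_e(g_l)_e]+\frac{Ck}{\delta^2}\sum_l\mathbb E_e(g_l)_e^2.$$
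In column $j$, (5.1) gives
$$\sum_iY_{ij}(g_l)_{ij}=\sum_{m\le l}s_mv_{mj}^2,\qquad\sum_i(g_l)_{ij}^2\le\frac1n\sum_{m\le l}v_{mj}^2.$$
Consequently $\sum_i\mathbb E\omega_{ij}\prec1/(n\delta)$.

Now take expectations in (5.2) and sum over $e$. The part where $\beta_e\le n^\epsilon\beta$ gives the stated bound. The rest is negligible, because $|h_l|\le n^{-1/2}$ implies $\mathbb E_e\omega_e\le n^2$, while $\mathbb E[\beta_e;\beta_e>n^\epsilon\beta]\le C_\epsilon\beta n^{-10}$. ∎

For $t>0$, choose a smooth $F_t:\mathbb R\to[0,4]$ with $|F_t''|\le C/\delta^2$ and
$$\delta^{-1}1_{[t-\delta,t+\delta]}\le F_t'\le\delta^{-1}1_{[t-2\delta,t+2\delta]}.$$
Let $M$ be a real $p\times p$ matrix depending only on the columns outside $J$. Suppose its rows have norm at most $\beta$, and $\|M\|_F\le\Lambda$. Write $M^\circ$ for its off-diagonal part.

Apply Lemma 5.1 with $\Phi=F_t(s_l)$, $B_J=M^\circ\chi_T(Y_J)$ and $b_e=\chi_T(Y_e)B_e$. Here $B_e$ does not depend on $Y_e$, and Hoeffding's inequality gives $\beta_e=O_*(T^2\beta)$. By (2.1), $\mathbb E(\sum b_e)^2\le C|J|\Lambda^2$. We obtain
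$$\big|\mathbb E\big[F_t'(s_l)\,n^{-1/2}w_l^{\mathsf T}M^\circ\chi_T(Y_J)v_{l,J}\big]\big|\prec\sqrt{|J|}\,\Lambda+\frac{T^2\beta|J|}{n\delta}.\tag{5.3}$$

### Step 2: Anti-concentration

Set
$$d=n^{-1/14},\qquad\rho=d^{1/7}=n^{-1/98},\qquad r=\lceil nd\rceil.$$
For $0\le m\le k$, let $S^{(m)}=n^{-1}\sum_{j\le n-mr}X_jX_j^{\mathsf T}$. Note that $kr=o(n)$.

**Lemma 5.2.** *There are constants $c,c_1,C>0$ and events $\Omega_n$, with $\mathbb P(\Omega_n)\to1$, on which the following hold for all $1\le l,m\le k$:*

- *(a) $\|Y\|\le C\sqrt n$ and $\lambda_k(S^{(k)})\ge c$;*
- *(b) $\lambda_l(S^{(m-1)})\ge\lambda_l(S^{(m)})+3c_1d$;*
- *(c) $\|P_{I^c}w_l\|\ge c$ for every $I$ with $|I|\le n/\log n$.*

*Proof.* (a) The norm bound is (2.2). By (2.1), $\operatorname{Tr}S^{(k)}\ge cn$ with probability tending to one. Now use $\operatorname{Tr}S^{(k)}\le Ck+p\lambda_k(S^{(k)})$.

(b) Let the columns of $U$ be the top $k$ eigenvectors of $S^{(m)}$. Let the columns of $O$ be an orthonormal basis of the range of $\Gamma U$. The matrix $W$ formed by the next $r$ columns of $Y$ is independent of $O$, so
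$$\mathbb E\|r^{-1}O^{\mathsf T}WW^{\mathsf T}O-I\|_F^2\le Ck^2/r.$$
Outside an event of probability $Ck^3/r=o(1)$, we therefore have, for all $m$,
$$U^{\mathsf T}(S^{(m-1)}-S^{(m)})U\succeq\frac r{2n}U^{\mathsf T}\Sigma U.$$
By (a), $U^{\mathsf T}\Sigma U\succeq n\|Y\|^{-2}U^{\mathsf T}S^{(m)}U\succeq cI$. The min–max principle gives (b).

(c) Fix $\epsilon>0$. By (2.2), we can fix $T$ so that $\|Y-\tilde Y\|\le\epsilon\sqrt n$ with probability tending to one. Given $I$, let $Q$ project onto the orthogonal complement of the ranges of $P_I$ and $\Sigma P_I$. Then $QP_I=Q\Sigma P_I=0$ and $\|Q\Sigma\|_F^2\ge\operatorname{Tr}\Sigma^2-2|I|\ge cn$.

Let $w$ be a fixed unit vector supported on $I$. The vector $h=\tilde Y^{\mathsf T}w$ depends only on the rows in $I$. Given those rows, the coordinates of $\tilde Yh/\|h\|$ outside $I$ are independent, standardized and uniformly sub-Gaussian. Apply Hanson–Wright first to $\|h\|^2$ and then to $\|Q\Sigma\tilde Yh\|^2/\|h\|^2$. With probability at least $1-4e^{-c_Tn}$,
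$$\|Q\Sigma\tilde Y\tilde Y^{\mathsf T}w\|\ge c_2n,$$
where $c_2$ does not depend on $T$.

There are $e^{o(n)}$ choices of $I$ and of a point in an $\epsilon$-net of its unit sphere. For small $\epsilon$, a union bound and (a) give $\|Q\Sigma YY^{\mathsf T}w\|\ge c_2n/2$ for all such $I$ and $w$, with probability tending to one. Since $\Sigma YY^{\mathsf T}w_l=n\lambda_lw_l$,
$$\tfrac12c_2\|P_Iw_l\|\le\lambda_l\|Qw_l\|+C\|P_{I^c}w_l\|\le C\|P_{I^c}w_l\|.$$
Finally, $\|w_l\|\ge c$ by (5.1) and (a). ∎

The next lemma says that the spectral density is small near the top eigenvalues, whatever $\Sigma$ is.

**Lemma 5.3.** *There is $C_1$ such that, uniformly for $S=S^{(m)}$ and for $x$ in a fixed compact subset of $(0,\infty)$,*
$$\mathbb P\big(\lambda_k(S)\le x,\ \Im\tau(x+id)>C_1\rho\big)\le e^{-\sqrt n}.$$

*Proof.* Put $z=x+id$, $\kappa=1-mr/n$, $\mu=\kappa/(1+\bar\tau)$ and $D=(\mu\Sigma-z)^{-1}$. Since $\Im\mu\le0$, we have $\|D\|\le1/d$. Let $\pi_1=n^{-1}X_1^{\mathsf T}G_1\Sigma DX_1$. The identity $G-D=D(\mu\Sigma-S)G$ and (2.4) give
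$$\bar\tau-\frac1n\operatorname{Tr}\Sigma D=\kappa\,\mathbb E\Big[\frac{\pi_1}{1+\bar\tau}-\frac{\pi_1}{1+q_1}\Big]+O\Big(\frac1{nd^3}\Big).$$
By (2.1), (2.4) and (2.5), $\pi_1=O_2(d^{-2})$ and $q_1-\bar\tau=O_2(n^{-1/2}d^{-1})$. Both denominators have modulus at least $cd$. So the right side is $O(n^{-1/2}d^{-5})=O(d^2)$.

Put $\alpha=z(1+\bar\tau)/\kappa$, which lies in the upper half plane. Put $\nu=n^{-1}\sum_i\sigma_i^2\delta_{\sigma_i}$, where $\sigma_i$ are the eigenvalues of $\Sigma$. Multiplying the last display by $z$ and rearranging gives
$$\psi(\alpha):=\kappa\alpha+\frac{\operatorname{Tr}\Sigma}n+\int\frac{\nu(d\sigma)}{\alpha-\sigma}=z+O(d^2).$$
Thus $\Im\psi(\alpha)>0$, which means $\int|\alpha-\sigma|^{-2}d\nu<\kappa$. The mass of $\nu$ lies in $[c,C]$, so Cauchy–Schwarz gives $|\alpha|\le C$.

Define $\alpha'$ in the same way at $z'=z+\rho^3$. If $\alpha'\ne\alpha$, then
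$$\Re\frac{\psi(\alpha)-\psi(\alpha')}{\alpha-\alpha'}=\kappa-\Re\int\frac{d\nu}{(\alpha-\sigma)(\alpha'-\sigma)}\ge\frac12\int\Big|\frac1{\alpha-\sigma}-\frac1{\overline{\alpha'}-\sigma}\Big|^2d\nu\ge c|\alpha-\alpha'|^2.$$
Hence $|\alpha-\alpha'|^3\le C\rho^3$, and so $|\bar\tau(z)-\bar\tau(z')|\le C\rho$.

If $\lambda_k(S)\le x$, then $\Im\tau(z')\le Cd\rho^{-6}+k/(nd)\le C\rho$. Apply (2.5) with $t=d$ at $z$ and at $z'$ to finish. ∎

**Proposition 5.4.** *Uniformly in $l\le k$ and $t\in\mathbb R$, we have $\mathbb P(\Omega_n,\ |s_l-t|\le\delta)\prec n^{-1/400}$.*

*Proof.* By Lemma 5.2(a), we may assume $c\le t\le C$. Put $x=t^2$.

On the event in question, Lemma 5.2(b) gives $\lambda_l(S^{(m)})\le x-2c_1d$ for all $m\ge1$. It also shows that, for each $i<l$, at most one $m$ has $|\lambda_i(S^{(m)})-x|<c_1d$. There are fewer than $k$ such indices $i$. By Lemma 5.3, apart from probability $ke^{-\sqrt n}$, one of the events
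$$\mathcal A_m=\{\operatorname{dist}(x,\operatorname{Spec}S^{(m)})\ge c_1d,\ \ \Im\tau(x+id)\le C_1\rho\},\qquad1\le m\le k,$$
therefore occurs. Here $\tau$ refers to $S^{(m)}$.

Fix $m$, and let $J$ be the last $mr$ columns. On $\mathcal A_m$ put $R=(x-S^{(m)})^{-1}$, and put $R=0$ otherwise. Then $R$ is independent of $Y_J$, and
$$\|R\|\le C/d,\qquad\|\Gamma R\Gamma\|_F^2\le\operatorname{Tr}\Sigma R^2\le Cn\rho/d.$$
Let $I$ be the set of rows of $\Gamma R\Gamma$ whose norm exceeds $\beta=(\rho/d)^{1/2}\log n$. Then $|I|\le n/\log n$. We use (5.3) with
$$M=P_{I^c}\Gamma R\Gamma,\qquad T=\rho^{-1/4}.$$
Its right side is $\prec n\rho^{1/2}+d^{1/2}/\delta$.

We next replace $M^\circ\chi_T(Y_J)$ by $MY_J$ on the left side. By (2.3) and $|M_{ii}|\le\beta$,
$$\mathbb E\|M(Y_J-\chi_T(Y_J))\|^2\prec\frac nd(T^{-2}+\rho+\rho^{1/2}),\qquad\mathbb E\|(M-M^\circ)\chi_T(Y_J)\|^2\prec\frac{n\rho}d.$$
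Since $\mathbb E\|v_{l,J}\|^2\prec d$, Cauchy–Schwarz shows that the replacement costs $\prec\rho^{1/4}/\delta$.

The eigenvector equation reads $(\lambda_l-S^{(m)})u_l=s_ln^{-1/2}\Gamma Y_Jv_{l,J}$. On $\mathcal A_m\cap\{|s_l-t|\le2\delta\}$, it yields
$$n^{-1/2}w_l^{\mathsf T}MY_Jv_{l,J}=s_l^{-1}w_l^{\mathsf T}P_{I^c}\Gamma R(\lambda_l-S^{(m)})u_l=s_l^{-1}\|P_{I^c}w_l\|^2+O(\delta/d).$$
The main term is nonnegative, and on $\Omega_n$ it is at least $c$ by Lemma 5.2(c). Multiplying (5.3) by $\delta$, we get
$$\mathbb P(\Omega_n,\mathcal A_m,|s_l-t|\le\delta)\prec n\delta\rho^{1/2}+d^{1/2}+\rho^{1/4}+\delta/d\le4n^{-1/400}.$$
Summing over $m$ completes the proof. ∎

*Proof of Theorem 3.2.* On $\Omega_n$ we have $s_l\ge c$. So an interval of length $O(\delta)$ for $\lambda_l$ is covered by $O(1)$ intervals of length $2\delta$ for $s_l$. Sum the bound of Proposition 5.4 over these intervals and over $l\le k$, and add $\mathbb P(\Omega_n^c)$. ∎

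### Step 3: Projections of singular vectors

When $y$ is skewed, the discrete gradient of an LSS contains a large rank-one term. This step controls its effect.

Fix $c_0>0$. Call $x$ *admissible* if it lies in a fixed compact subset of $(0,\infty)$ and $\mathbb P(\lambda_k\le x)\ge c_0$. In this step $T$ is a fixed large constant.

**Lemma 5.5.** *Let $\xi\in\mathbb R^n$ be either $\mathbf 1$ or $(Y-\chi_T(Y))^{\mathsf T}b$, where $b$ is deterministic and $\|b\|\le C$. For admissible $x=t^2$ with $t>0$, and for $l\le k$,*
$$\mathbb E[(\xi^{\mathsf T}v_l)^2;\ |s_l-t|\le2\delta]\le C\sqrt n\log n.$$

*Proof.* Put $\eta=n^{-1/2}\log n$, $z=x+i\eta$, $\vartheta=1/(n\eta)$ and $\underline G=(n^{-1}Y^{\mathsf T}\Sigma Y-z)^{-1}$. On the event in the statement, $(\xi^{\mathsf T}v_l)^2\le2\eta\,\Im\,\xi^{\mathsf T}\underline G\xi$. It therefore suffices to prove
$$Q:=n^{-1}\mathbb E\,\Im\,\xi^{\mathsf T}\underline G\xi\le C.$$
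By (2.4) and (2.5), $\tau$ and all $\operatorname{Tr}A_j$ are within $(\log n)^{-1/4}$ of $\bar\tau$, except with probability smaller than any power of $n$.

*First, $|1+\bar\tau|\ge c$.* Assume $|1+\bar\tau|\le1$. Then (2.1) and (2.4) give $q_j-\bar\tau\to0$ in probability. By Markov's inequality and admissibility, there is a realization in $\Omega_n$ with $\lambda_k\le x$, with $|\tau|\le3$, and with $q_j=\bar\tau+o(1)$ for at least half of the indices $j$. Since $\underline G_{jj}=-1/(z(1+q_j))$, this realization satisfies
$$\frac{cn}{|1+\bar\tau|+o(1)}\le\sum_j|\underline G_{jj}|\le Cn+\frac k\eta+\sum_{x/2\le\lambda_i\le x}\frac1{|\lambda_i-z|}.$$
In the last sum, $\|w_i\|\ge c$ by (5.1). The numbers $(\lambda_i-z)^{-1}$ with $\lambda_i\le x$ lie in one quadrant, and $n\tau=\sum_i\|w_i\|^2/(\lambda_i-z)$. So the last sum is at most $C(n|\tau|+k/\eta)\le Cn$. This proves the claim.

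*Second, a bound for one column.* Condition on the columns other than $j$, on the event $|1+\operatorname{Tr}A_j|\ge c/2$. Write $y_i=Y_{ij}$, and put
$$A=A_j/(1+\operatorname{Tr}A_j),\qquad\varepsilon=Y_j^{\mathsf T}AY_j-\operatorname{Tr}A.$$
By (2.4), both $\|A\|$ and $\|A\|_F^2$ are at most $C\vartheta$. We claim that the conditional expectation satisfies
$$\mathbb E_j[\xi_j^2\min(1,|\varepsilon|^2)]\le C\vartheta.\tag{5.4}$$
For $\xi_j=1$, this follows from (2.1). Otherwise $\xi_j=\sum_i\zeta_i$, with independent centered terms $|\zeta_i|\le C|b_i|(1+|y_i|)$. The off-diagonal part of $\varepsilon$ contributes $O(\vartheta)$, by (2.1) and Cauchy–Schwarz.

For the diagonal part, let $\mathcal E_i=\{|A_{ii}|y_i^2>1\}$. Then
$$\sum_i\mathbb E_j[\xi_j^2;\mathcal E_i]\le C\sum_i(|A_{ii}|^2+b_i^2|A_{ii}|)\le C\vartheta.$$
Off $\bigcup_i\mathcal E_i$, the diagonal part is $\sum_iU_i+O(\vartheta)$, where $U_i$ is $A_{ii}y_i^21_{\mathcal E_i^c}$ minus its mean. We have $\mathbb E_j|U_i|^2\le C|A_{ii}|^2$ and $|U_i|^2\le2|A_{ii}|(1+y_i^2)$. Expanding,
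$$\mathbb E_j\,\xi_j^2\Big|\sum_iU_i\Big|^2\le3\,\mathbb E\xi_j^2\sum_i\mathbb E_j|U_i|^2+\sum_i\mathbb E_j\zeta_i^2|U_i|^2\le C\vartheta.$$
This proves (5.4).

*Third, the bound on $Q$.* Put $h=\underline G\xi$. The Schur complement formula gives
$$(1+\varepsilon)h_j=\theta\xi_j+f^{\mathsf T}Y_j,\qquad\theta=-\frac1{z(1+\operatorname{Tr}A_j)}=O(1),$$
for a vector $f\in\mathbb C^p$ that does not depend on $Y_j$. Split $\|f\|^2=\mathbb E_j|f^{\mathsf T}Y_j|^2$ according to whether $|\varepsilon|\le1$. By (2.1),
$$\|f\|^2\le C(1+\mathbb E_j|h_j|^2)+C\sqrt\vartheta\,\|f\|^2,$$
and the last term can be absorbed. Moreover,
$$|h_j-\theta\xi_j-f^{\mathsf T}Y_j|\le\min(1,|\varepsilon|)\,(|h_j|+|\theta\xi_j|+|f^{\mathsf T}Y_j|).$$
For both choices of $\xi$ we have $\mathbb E[\xi_jY_j]=0$. So (5.4) yields
$$|\mathbb E_j\xi_jh_j|\le C+C(\vartheta\,\mathbb E_j|h_j|^2)^{1/2}.$$
The event excluded in the conditioning is negligible, since $\|\xi_jh_j\|_2\le Cn/\eta$. Average over $j$ and use $\mathbb E\|h\|^2=nQ/\eta$. This gives $Q\le C+C(\vartheta Q/\eta)^{1/2}$. As $\vartheta\le\eta$, we conclude that $Q\le C$. ∎

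**Lemma 5.6.** *Let $a\in\mathbb R^p$ be deterministic with $\max_i|a_i|\le Cn^{-1/2}$. For admissible $x=t^2$ with $t>0$, and for $l\le k$,*
$$\mathbb E[\,|a^{\mathsf T}w_l|\,|\mathbf 1^{\mathsf T}v_l|;\ |s_l-t|\le\delta\,]\prec(n\delta)^{1/2}.$$

*Proof.* Use (5.3) with all columns and $M=aa^{\mathsf T}\Sigma$. Here $\beta=Cn^{-1/2}$ and $\Lambda=C$. Let $\xi=(Y-\chi_T(Y))^{\mathsf T}\Sigma a$. By (5.1),
$$n^{-1/2}w_l^{\mathsf T}M^\circ\chi_T(Y)v_l=s_l(a^{\mathsf T}w_l)^2-n^{-1/2}(a^{\mathsf T}w_l)(\xi^{\mathsf T}v_l)+O(\|\chi_T(Y)\|/n).$$
When $|s_l-t|\le2\delta$, the first two terms sum to at least $c(a^{\mathsf T}w_l)^2-C(\xi^{\mathsf T}v_l)^2/n$. So (5.3), Lemma 5.5 and (2.3) give
$$\mathbb E[(a^{\mathsf T}w_l)^2;\ |s_l-t|\le\delta]\prec\delta\sqrt n+n^{-1/2}\le2\delta\sqrt n.$$
Combine this with Lemma 5.5 for $\xi=\mathbf 1$, using Cauchy–Schwarz. ∎

### Step 4: Linear spectral statistics

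Put $\ell_z(W)=\log|\det(n^{-1}\Gamma WW^{\mathsf T}\Gamma-z)|$. Call a statistic *regular* if it has the form $\int\ell_z(\tilde Y)\,\nu(dz)$, where $T$ is fixed and $\nu$ is a fixed finite signed measure with compact support in the open upper half plane.

**Lemma 5.7.** *For compactly supported $\varphi\in C^4$ and $\epsilon>0$, there is $\nu$ such that, for every large $T$, the corresponding regular statistic $\tilde L$ satisfies $\limsup_n\operatorname{Var}(\operatorname{Tr}\varphi(S_n)-\tilde L)\le\epsilon$.*

*Proof.* Let $\hat\varphi(x+i\eta)=(\varphi(x)-\eta^2\varphi''(x)/2)\,\theta(\eta)$, where $\theta$ is a smooth even cutoff equal to 1 near 0. Its Laplacian $\Delta\hat\varphi$ is $O(\eta^2)$. Green's formula gives
$$\operatorname{Tr}\varphi(S_n)=\frac1\pi\int_{\eta>0}\Delta\hat\varphi(z)\,\ell_z(Y)\,dx\,d\eta.$$
The variable $\ell_z(Y)$ depends on column $j$ only through the additive term $\log|1+q_j|$. By the Efron–Stein inequality, (2.1) and (2.5),
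$$\operatorname{Var}\ell_z(Y)\le n(|z|/\eta)^2\,\mathbb E|q_1-\operatorname{Tr}A_1|^2\le C|z|^2\eta^{-4}.$$
So the strip $0<\eta<\eta_0$ contributes a standard deviation $O(\eta_0)$, and we discard it for small $\eta_0$.

For $z$ in the remaining compact set, let $\varepsilon=(q_1-\operatorname{Tr}A_1)/(1+\operatorname{Tr}A_1)$. Use tildes for the same quantities built from $\tilde Y$. Since $|1+\varepsilon|\ge c$ and $|1+\tilde\varepsilon|\ge c$, Efron–Stein gives
$$\operatorname{Var}(\ell_z(Y)-\ell_z(\tilde Y))\le Cn\,\mathbb E|\varepsilon-\tilde\varepsilon|^2.$$
Write $q_1-\tilde q_1=(Y_1-\tilde Y_1)^{\mathsf T}A_1(Y_1+\tilde Y_1)+\tilde Y_1^{\mathsf T}(A_1-\tilde A_1)\tilde Y_1$. The first term has conditional mean zero. By (2.1),
$$n\,\mathbb E|\varepsilon-\tilde\varepsilon|^2\le C\|y-\tilde y\|_4^2+C\,\mathbb E\|G_1-\tilde G_1\|^2,$$
with $C$ independent of $T$. The resolvents are bounded, so the resolvent identity and (2.2) give $\limsup_n\mathbb E\|G_1-\tilde G_1\|^2\le C\|y-\tilde y\|_2^2$. Take $T$ large. ∎

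For a function $H$ of $Y$, let $DH$ be the matrix with entries $\mathbb E_e[Y_eH]$. Let $\operatorname{osc}_eH$ be the oscillation of $H$ in the variable $Y_e$.

**Lemma 5.8.** *Let $\tilde L=(\tilde L_1,\dots,\tilde L_K)$ be regular statistics with a common $T$. Let $H=g(\tilde L)$, where $g$ and its first two derivatives are bounded by a constant. Then $\operatorname{osc}_eH=O_*(1/n)$, and*
$$DH=n^{-1/2}\sum_{m\le K}\partial_mg(\tilde L)\,a_m\mathbf 1^{\mathsf T}+E,\qquad\mathbb E\|E\|\prec n^{-1/2},$$
*where the vectors $a_m$ are deterministic with entries $O(n^{-1/2})$.*

*Proof.* All resolvents here are built from $\tilde Y$, and all estimates are uniform for $z$ in the supports of the measures. Fix $e=(i,j)$, and let the entry $\tilde Y_e=t$ vary over a bounded interval containing its range.

We have $\partial_tq_j=2(A_j\tilde Y_j)_i$ and $\partial_t^2q_j=2(A_j)_{ii}$, with $\|A_j\|\le C/n$. Hoeffding's inequality gives $\sup_t|\partial_tq_j|=O_*(1/n)$. By (2.5), $\sup_t|\partial_t\ell_z|=O_*(1/n)$, which proves the oscillation bound. Also, uniformly in $t$,
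$$\partial_t^2\ell_z=2\Re\frac{(A_j)_{ii}}{1+q_j}+O_*(n^{-2}),$$
where $q_j$ is evaluated at the actual entry.

Now $q_j=\bar\tau+O_2(n^{-1/2})$. Removing a further column $j'$ changes $n(A_j)_{ii}$ by at most $Cn^{-1}|(\Gamma G_{jj'}\Gamma\tilde Y_{j'})_i|^2=O_2(1/n)$, where $G_{jj'}$ omits both columns. So $n(A_j)_{ii}$ has variance $O(1/n)$ by Efron–Stein, and its mean does not depend on $j$. Integrating in $z$, we find bounded deterministic numbers $c_{mi}$ such that
$$\sup_t|\partial_t^2\tilde L_m-c_{mi}/n|=O_2(n^{-3/2}).$$
Taylor's formula at $\tilde Y_e$ gives, uniformly in $t$,
$$g(\tilde L(t))=g(\tilde L)+\sum_m\partial_mg(\tilde L)\Big\{(t-\tilde Y_e)(\nabla\tilde L_m)_e+\frac{c_{mi}}{2n}(t-\tilde Y_e)^2\Big\}+O_2(n^{-3/2}),$$
where $\nabla$ is the gradient in $\tilde Y$.

Substitute $t=\tilde y$ for an independent copy $(y,\tilde y)$, multiply by $y$, and integrate over this copy. With $\kappa_1=\mathbb Ey\tilde y$ and $\kappa_2=\mathbb Ey\tilde y^2$,
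$$DH=\sum_m\partial_mg(\tilde L)\Big\{\kappa_1\nabla\tilde L_m-\frac{\kappa_1}n\operatorname{diag}(c_m)\tilde Y+\frac{\kappa_2}{2n}c_m\mathbf 1^{\mathsf T}\Big\}+E',\qquad\mathbb E\|E'\|_F^2\le\frac Cn.$$
Since $\nabla\ell_z=2n^{-1}\Re(\Gamma G\Gamma)\tilde Y$, the first two terms in braces have norm at most $C\|\tilde Y\|/n$. Apply (2.3) and take $a_m=\kappa_2c_m/(2\sqrt n)$. ∎

### Step 5: Proof of Theorem 3.1

By (2.2), we may assume that the $\varphi_m$ have compact support. By Lemma 5.7 and a translation and mollification of $g$, it suffices to prove (3.1) with $g(L_n)$ replaced by a variable $H$ as in Lemma 5.8, with $|H|\le1$.

*Reduction to admissible endpoints.* Fix $c_0>0$. If $\mathbb P(\boldsymbol\lambda\in\mathcal R)\le c_0$, the covariance is at most $2c_0$ in absolute value. Otherwise, every upper endpoint $x$ of $\mathcal R$ has $\mathbb P(\lambda_k\le x)\ge c_0$.

Replace by $-\infty$ all lower endpoints with $\mathbb P(\lambda_k\le x)<c_0$. This changes the event only inside $\{\lambda_k\le x_*\}$, where $x_*$ is the largest such endpoint. So it changes the event with probability less than $c_0$. Next, replace by $+\infty$ all upper endpoints exceeding a large constant, which changes nothing on $\Omega_n$. Once $\mathbb P(\Omega_n^c)<c_0$, every remaining finite endpoint is admissible.

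*Smoothing.* For each such endpoint $t^2$, smooth the corresponding step function of $s_l$ over $[t-\delta,t+\delta]$. Let $\Phi=F(s_1,\dots,s_k)$ be the product of these smoothed steps. Then $F$ satisfies the conditions of Step 1. Moreover, $\partial_lF$ vanishes unless $s_l$ lies in one of at most two such intervals. By Proposition 5.4,
$$\mathbb E|\Phi-1\{\boldsymbol\lambda\in\mathcal R\}|\le c_0+o(1).$$

*The covariance.* For $0\le u\le1$, put $\mathcal T_u=\prod_e(u+(1-u)\mathbb E_e)$, and let $\mathcal T=\int_0^1\mathcal T_u\,du$. These averaging operators preserve the law of $Y$. Differentiating in $u$ gives $H-\mathbb EH=\sum_eb_e$, where
$$b_e=\int_0^1\prod_{e'\ne e}\big(u+(1-u)\mathbb E_{e'}\big)(H-\mathbb E_eH)\,du.$$
We have $\mathbb E_eb_e=0$, $|b_e|\le\mathcal T\operatorname{osc}_eH=O_*(1/n)$, and $\mathbb E_e[Y_eb_e]=(\mathcal TDH)_e$. Lemma 5.1 therefore gives
$$|\operatorname{Cov}(\Phi,H)-\mathbb E\langle\nabla\Phi,\mathcal TDH\rangle|\prec\frac1{n\delta}.$$

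Insert the decomposition of Lemma 5.8. By Jensen's inequality, the matrix $E$ contributes at most
$$\frac{Ck}{\delta\sqrt n}\,\mathbb E\|E\|\prec\frac1{n\delta}.$$
By Lemma 5.6, the rank-one terms contribute at most
$$\frac Cn\sum_{l,m}\mathbb E\big[\,|\partial_lF|\,|a_m^{\mathsf T}w_l|\,|\mathbf 1^{\mathsf T}v_l|\,\big]\prec(n\delta)^{-1/2}.$$
Thus $|\operatorname{Cov}(\Phi,H)|\prec n^{-1/800}$, uniformly in $\mathcal R$ and $g$. Letting $n\to\infty$ and then $c_0\to0$ proves (3.1).

*The trace.* The variable $\operatorname{Tr}S_n-\operatorname{Tr}\Sigma$ is a sum of $n$ i.i.d. centered quadratic forms, with total variance $\sigma_n^2\le C$. By (2.1), replacing $Y$ by $\tilde Y$ changes it by $O(\|y-\tilde y\|_4)$ in $L^2$. For fixed $T$, each new summand has fourth moment $O(n^{-2})$. Lyapunov's theorem, followed by $T\to\infty$, shows that $(\operatorname{Tr}S_n-\operatorname{Tr}\Sigma)/\sigma_n$ is asymptotically standard normal. Now (3.2) follows from (3.1) by bounding the indicator of a half-line above and below by Lipschitz functions. ∎
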